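\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Rm}{\mathbb{R}}
\newcommand{\Zm}{\mathbb{Z}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\Mass}{\mathbf{M}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cart}{\operatorname{cart}}
\newcommand{\e}{\epsilon}
\renewcommand{\d}{\mathrm{d}}
\def\lto{\longrightarrow}
\def\leq{\leqslant}
\def\geq{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{defn}[lem]{Definition}

\title{Polyconvexity, homotopy classes, and the homology of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We determine which part of the homotopy class of a map between closed manifolds is preserved when the minors of the differential are uniformly integrable. It is exactly the homology class of the graph in a natural covering space. The rest of the homotopy class can be changed at arbitrarily small cost in the $L^p$ norm of all the minors, for every $p<3/2$. For simply connected targets, every homology class of degree one contains the graph of a Cartesian map with minors in $L^p$ for all $p<2$. Both exponents are optimal and independent of the dimensions.

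\medskip
\noindent\textbf{R\'esum\'e.}
Pour $p<3/2$, la convergence $L^p$ des mineurs ne retient d'une classe d'homotopie que la classe d'homologie du graphe dans un rev\^etement naturel. Cet exposant est optimal.

\medskip
\noindent\textbf{Riassunto.}
Per $p<3/2$, la convergenza $L^p$ dei minori conserva di una classe di omotopia solo la classe di omologia del grafico in un rivestimento naturale. L'esponente \`e ottimale.

\section{Introduction}

Let $N$ and $M$ be closed connected Riemannian manifolds of dimensions $n\geq 2$ and $m$. We assume that $N$ is oriented, and we view $M$ as a submanifold of $\Rm^\nu$. We are interested in the action
$$\int_N L(t,u(t),\d u_t)\,\d t$$
when $u:N\lto M$ ranges over a homotopy class. Three notions are needed to state the results.

\medskip
\noindent\textbf{Minors:}
For a linear map $v$, the induced map $\wedge_jv$ on $j$-vectors has the $j\times j$ minors of $v$ as coefficients. With $k=\min\{m,n\}$, we put
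$$r(v)=1+\|v\|+\|\wedge_2v\|+\cdots+\|\wedge_kv\|.$$
All integrands are Borel functions on the space $J^1(N,M)$ of $1$-jets. As in \cite{BB}, the integrand $L$ is \emph{polyconvex} if it is a convex function of $(v,\wedge_2v,\ldots,\wedge_kv)$, and \emph{normal} if it is lower semi-continuous in $(x,v)$. It is \emph{superlinear} if $L\geq \ell(r(v))$, where $\ell$ is bounded from below and $\ell(r)/r\to\infty$. In that case the functions $r(\d u_i)$ are uniformly integrable along any sequence of bounded action.

\medskip
\noindent\textbf{Growth:}
Given $p,q\geq1$, we say that $L$ has \emph{growth $(q,p)$} if
$$|L(t,x,v)|\leq C\big(1+\|v\|^q+\|\wedge_2v\|^p+\cdots+\|\wedge_kv\|^p\big).$$
For example, the volume of the graph has growth $(1,1)$.

\medskip
\noindent\textbf{Homologous maps:}
Let $\tilde N$ and $\tilde M$ be the universal coverings. A homomorphism $\chi:\pi_1(N)\lto\pi_1(M)$ defines a diagonal action of $\pi_1(N)$, with quotient
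$$E_\chi=(\tilde N\times\tilde M)/\pi_1(N).$$
This manifold is a covering of $N\times M$, and also a bundle over $N$ with fibre $\tilde M$. Its sections correspond to the $\chi$-equivariant maps $\tilde N\lto\tilde M$. We call two continuous maps $f,g:N\lto M$ \emph{homologous} if they have lifts which are equivariant for the same $\chi$, and whose sections $\hat f,\hat g$ satisfy
$$\hat f_*[N]=\hat g_*[N]\quad\text{in }H_n(E_\chi;\Zm).$$
This is an equivalence relation, and homotopic maps are homologous. If $M$ is simply connected, it says that the two graphs are homologous in $N\times M$. If in addition $H_*(N)$ has no torsion, it says that $f_*=g_*$ in homology. A map $S^n\lto M$ is homologous to a constant if and only if its class is in the kernel of the Hurewicz map $\pi_n(M)\lto H_n(\tilde M)$.

\medskip
Following Ball \cite{Ba} and Giaquinta, Modica and Sou\v cek \cite{GMS}, Bernard and Bessi \cite{BB} showed that uniform integrability of the minors is all that the direct method requires for polyconvex problems between manifolds. To use this method in a homotopy class, one has to know how much of the class survives in the limit. Our main result answers this question.

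\begin{thm}\label{main}
For two Lipschitz maps $f,g:N\lto M$, the following are equivalent.
\begin{enumerate}
\item[(i)] The maps $f$ and $g$ are homologous.
\item[(ii)] There is a polyhedron $S\subset N$ of dimension at most $n-3$, possibly empty, with the following property. For all $\alpha,\e\in(0,1)$ there is a Lipschitz map $u_\e$ which is homotopic to $g$, equals $f$ outside the $2\e$-neighbourhood of $S$, and satisfies
$$\|\d u_\e\|\leq C\e^{-1-\alpha},\qquad \|\wedge_j\d u_\e\|\leq C\e^{-2}\quad\text{for all }j,$$
with $C$ independent of $\e$.
\item[(iii)] There is a sequence of smooth maps homotopic to $g$ which converges to $f$ in $W^{1,q}$ for all $q<3$, and whose minors converge to those of $f$ in $L^p$ for all $p<3/2$.
\item[(iv)] There are Lipschitz maps $u_i$ homotopic to $f$ and $u_i'$ homotopic to $g$ such that $u_i-u_i'\to0$ in $L^1$ and the functions $r(\d u_i)$, $r(\d u_i')$ are uniformly integrable.
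\end{enumerate}
\end{thm}

Let $I_L(f)$ be the infimum of the action over the Lipschitz maps homotopic to $f$.

\begin{cor}\label{infima}
If $f$ and $g$ are homologous, then $I_L(f)=I_L(g)$ for every integrand of growth $(q,p)$ with $q<3$ and $p<3/2$. If they are not, then $I_L(f)\neq I_L(g)$ for some continuous, polyconvex and superlinear integrand with such a growth.
\end{cor}

In particular, the infimum of the volume of the graph in a homotopy class is a homological invariant.

Theorem \ref{main} also describes the space of Young measures introduced in \cite[Section 4.5]{BB}. Let $\mY$ be the set of non-negative measures on $J^1(N,M)$ which have marginal $\d t$ and for which $r$ is integrable. Convergence in $\mY$ is tested on the continuous functions bounded by a multiple of $r$. A map $u$ defines the element $\eta_u=(t,u,\d u)_\sharp\d t$ of $\mY$, and $\hat\mG$ denotes the closure of $\{\eta_u: u\text{ smooth}\}$.

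\begin{cor}\label{components}
The connected components of $\hat\mG$ are the closures of the homotopy classes of smooth maps, and they are open in $\hat\mG$. Two classes have the same closure if and only if they are homologous. If $L$ is normal and superlinear, then $\int L\,\d\eta$ attains its infimum on each component.
\end{cor}

Many homology classes contain no continuous graph, but our construction shows that they contain Cartesian ones. We denote by $\cart(N,M)$ the set of maps $u\in W^{1,1}(N,M)$ with integrable minors whose graph $\Gamma_u$, that is the current $\omega\mapsto\int_N(Id,u)^*\omega$, has no boundary. This is the definition of \cite{GMS}. Among the null Lagrangians of \cite{BB}, it uses only those given by exact forms.

\begin{thm}\label{realization}
Let $M$ be simply connected, and let $\Theta\in H_n(N\times M;\Zm)$ be a class which projects to $[N]$. There is a map $u\in\cart(N,M)$ with $\Gamma_u\in\Theta$ which is locally Lipschitz outside a polyhedron of dimension at most $n-4$, belongs to $W^{1,q}$ for all $q<4$, and has all its minors in $L^p$ for all $p<2$.

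Consequently, if $L$ is normal, polyconvex, superlinear and of growth $(q,p)$ with $q<4$ and $p<2$, then the action has a finite minimum on $\{u\in\cart(N,M):\Gamma_u\in\Theta\}$ for every such $\Theta$.
\end{thm}

The exponents $3$ and $3/2$ are optimal in each dimension $n\geq3$, and the exponents $4$ and $2$ are optimal in each dimension $n\geq4$, see Section \ref{examples}.

For the energy $\int\|\d u\|^p$, the corresponding questions were settled by White \cite{W2,W3}: the infimum depends only on the homotopy class of the restriction to the $[p]$-skeleton. The cost of a change of class for $p=n$ is studied in \cite{DV}. White also related homotopy to homology for the parametric area \cite{W1}, but his competitors are not graphs. The effect on homotopy of the minors of one given order has been studied by Gromov \cite{Gr}, Bechtluft-Sachs \cite{BS} and Guth \cite{Gu}. In particular, \cite[Section 3]{Gu} represents suspended classes between spheres by maps concentrated in thin slabs. The implication (iv)$\Rightarrow$(i) combines two known facts: the stability of the action on $\pi_1$, as in \cite{W3}, and the convergence of graphs as currents \cite{GMS}. The main new point is the converse (i)$\Rightarrow$(ii), for arbitrary manifolds and for all the minors at once.

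The usual insertion of bubbles does not give it. An element of $\pi_i(M)$ in the Hurewicz kernel has a representative of rank $i-1$, and concentrating this representative in codimension $i$ is harmless only for $p<i/(i-1)$. Theorem \ref{main} says that the obstructions of all degrees can be gathered in codimension three, where they cost no more than a Hopf map.

The proof does not treat the obstructions one by one. In Section \ref{multi}, we turn a homology between the graphs into a multi-valued homotopy. This is a concrete form of the Dold--Thom theorem \cite{DT}. In Section \ref{singular}, we contract all the sheets but one, and obtain a single-valued homotopy which is singular in codimension four and whose differential is large in only two directions. We use for this a Federer--Fleming projection, as Hardt and Lin \cite{HL} do for Sobolev maps. The singular set is then avoided in the spirit of the removal of dipoles \cite{Be}. Section \ref{stability} proves (iv)$\Rightarrow$(i), and Section \ref{conclusion} completes the proofs and gives the examples. Standard tools are listed in the Appendix.

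\subsection{Some algebra}

We use operator norms, so that $\|\wedge_ja\|$ is the product of the $j$ largest singular values of $a$. Our estimates of minors all come from the following remark.

\begin{lem}\label{algebra}
Let $a$ and $b$ be linear maps defined on the same Euclidean space. If $b$ has rank at most $d$ and $|a\xi|\leq\Lambda|(\xi,b\xi)|$ for all $\xi$, then
$$\|\wedge_ja\|\leq\Lambda^j(1+\|b\|)^{\min\{j,d\}}.$$
\end{lem}

\begin{proof}
The singular values of $a$ are at most $\Lambda$ times those of $\xi\mapsto(\xi,b\xi)$. The latter are bounded by $1+\|b\|$, and at most $d$ of them differ from $1$.
\end{proof}

\section{Multi-valued homotopies}\label{multi}

In this section and the next one, $f$ and $g$ are homologous Lipschitz maps, with sections $\hat f,\hat g$ of $E=E_\chi$. We set
$$W=N\times[-3,3],$$
denote its points by $w=(t,s)$, and regard $f$ and $g$ as functions on $W$ which do not depend on $s$. A \emph{section} over a subset of $W$ is a map to $E$ which sends $(t,s)$ into the fibre over $t$. We fix a smooth triangulation of $N$. All triangulations of $W$ will subdivide the cells $\tau\times[i,i+1]$, where $\tau$ is a simplex of $N$ and $i$ is an integer. The $1$-skeleton of a complex $X$ is denoted by $X^1$.

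\subsection{Branched coverings}

\begin{defn}
A \emph{branched covering} of degree $Q$ is a simplicial map $\pi:G\lto W$ with the following properties.
\begin{itemize}
\item Exactly $Q$ simplices of $G$ are mapped isomorphically onto each top-dimensional simplex $\sigma$ of $W$, and $G$ is the union of all these simplices.
\item The resulting unordered $Q$-tuple $y_1(w),\ldots,y_Q(w)$ of points above $w$ does not depend on the choice of $\sigma\ni w$.
\item These $Q$ points are distinct unless $w$ belongs to the skeleton of codimension two.
\end{itemize}
\end{defn}

\begin{prop}\label{cover}
There exist a branched covering $\pi:G\lto W$ of degree $Q\geq2$, a subcomplex $G_0\subset G$ and a Lipschitz map $h:G\lto M$ such that:
\begin{enumerate}
\item[(a)] Over each of the collars $\{s<-2\}$ and $\{s>2\}$, the space $G$ is the disjoint union of $Q$ copies of the collar. One copy is called \emph{principal}, and $G_0$ is the closure of the union of the non-principal copies.
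\item[(b)] We have $h=f\circ\pi$ on $G_0$ and on the lower principal copy, and $h=g\circ\pi$ on the upper principal copy.
\item[(c)] The restrictions of $h$ and $f\circ\pi$ to $G^1$ are homotopic relative to $G_0^1$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Sheets with signs.}
Since $\hat f_*[N]=\hat g_*[N]$, we can find a finite complex $K$ of dimension $n+1$ containing two disjoint copies $N_0,N_1$ of $N$, an integral chain $T$ in $K$ with $\partial T=N_1-N_0$, and a Lipschitz map $\hat h:K\lto E$ equal to $\hat f$ on $N_0$ and to $\hat g$ on $N_1$. For instance, attach the mapping cylinders of simplicial approximations of $\hat f$ and $\hat g$ to a large finite subcomplex of $E$, and keep the $(n+1)$-skeleton.

Let $\pi:K\lto N\times\{0\}$ be the $N$-component of $\hat h$. By general position (A2), we deform it in $N\times(-1,1)$, relative to $N_0\cup N_1$, into a piecewise linear map with finite fibres, still called $\pi$. Since $E$ covers $N\times M$, this deformation lifts to a deformation of $\hat h$ which does not change its $M$-component.

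Now attach $N\times[-3,0]$ to $N_0$ and $N\times[0,3]$ to $N_1$. Extend $\pi$ by the inclusion, extend $\hat h$ by $\hat f$ and $\hat g$, and add the two cylinders to $T$, so that $\partial T$ lies above $\partial W$. After subdivision, $\pi$ is simplicial and injective on each simplex.

For each $(n+1)$-simplex $\sigma$ of $W$, consider the formal sum of Lipschitz sections over $\sigma$
$$U_\sigma=\sum_{\pi(\sigma')=\sigma}T(\sigma')\,\big[\hat h\circ(\pi|_{\sigma'})^{-1}\big].$$
Here $T(\sigma')$ is the coefficient of $\sigma'$ in $T$, for the orientation pulled back from $W$. If $\sigma_1$ and $\sigma_2$ share an $n$-face $\tau$, then $\partial T$ vanishes on each $n$-simplex above $\tau$. Therefore
\begin{equation}\label{match}
U_{\sigma_1}|_\tau=U_{\sigma_2}|_\tau
\end{equation}
as formal sums of sections over $\tau$. Moreover, $U_\sigma=[\hat f]$ in $\{s\leq-1\}$ and $U_\sigma=[\hat g]$ in $\{s\geq1\}$.

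\emph{Removal of the signs.}
Suppose that a section $a$ has a negative coefficient $-c$ in $U_\sigma$. Then $\sigma\subset\{|s|\leq1\}$. Since $\sigma$ is contractible and the fibre is connected, $a$ is homotopic to $\hat f|_\sigma$ through sections. By homotopy extension and (A1), $a$ extends to a Lipschitz section $\bar a$ over $W$ which is homotopic to $\hat f$ and equals $\hat f$ on $\{|s|\geq2\}$. We add $c[\bar a]$ to all the formal sums. We do this for every negative term of the original sums, and we also add one copy of $[\hat f]$.

The relations (\ref{match}) still hold, and all coefficients are now non-negative. Counted with multiplicity, each $U_\sigma$ has the same number $Q\geq2$ of terms. In $\{|s|\geq2\}$ we number the terms from $1$ to $Q$: first the original one, which will be principal, and then the $Q-1$ added copies of $\hat f$.

\emph{Gluing.}
Take one copy of $\sigma$ for each term of $U_\sigma$. For each interior $n$-face, (\ref{match}) gives a bijection between the terms on its two sides which matches terms with equal restrictions. On the faces which meet $\{|s|>2\}$, we take the bijection given by the numbering. Gluing the copies accordingly, we obtain a regular cell complex $G$ with maps $\pi:G\lto W$ and $\hat h:G\lto E$. We replace $G$ and $W$ by their barycentric subdivisions, which are simplicial complexes.

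Since $W$ is a manifold, any two top-dimensional simplices containing $w$ are joined by a chain of such simplices, adjacent along $n$-faces which contain $w$. So the $Q$-tuple above $w$ is well defined. Two of its entries can coincide only above the $(n-1)$-skeleton. Hence $\pi$ is a branched covering, and (a) and (b) hold for the $M$-component $h$ of $\hat h$.

Finally, $\hat h$ and $\hat f\circ\pi$ are two sections of a bundle over $G$ with simply connected fibre, and they agree on $G_0$. Over the graph $G^1$ they are therefore homotopic relative to $G_0^1$. Projecting to $M$ gives (c).
\end{proof}

\subsection{Contraction of the sheets}

The homotopy in (c) does not extend to $G$ in general. It does extend once each point of $G$ is accompanied by a nearby point of $G^1$. Consider the polyhedra
$$G'=\bigcup_{\sigma\subset G}\sigma\times\sigma^1,\qquad G_0'=\bigcup_{\sigma\subset G_0}\sigma\times\sigma^1$$
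in $G\times G$, where $\sigma$ runs over the simplices.

\begin{lem}\label{contraction}
There is a Lipschitz map $\Phi:G'\times[0,1]\lto M$ such that
$$\Phi(y,y',0)=h(y),\qquad\Phi(y,y',1)=f(\pi(y)),$$
and such that $\Phi(y,y',\tau)=h(y)$ for all $\tau$ when $(y,y')\in G_0'$.
\end{lem}

\begin{proof}
Let $\Delta\subset G'$ be the diagonal of $G^1$. Moving $y$ linearly to $y'$ deforms both $G'$ and $\Delta\cup G_0'$ onto $\Delta$. The inclusion $\Delta\cup G_0'\subset G'$ is thus a homotopy equivalence, and so
$$\big(G'\times\{0,1\}\big)\cup\big((\Delta\cup G_0')\times[0,1]\big)$$
is a retract of $G'\times[0,1]$. On this retract we define $\Phi$ by the required formulas and, on $\Delta\times[0,1]$, by the homotopy of (c). We extend it by the retraction and make it Lipschitz by (A1).
\end{proof}

\section{Singular homotopies}\label{singular}

\subsection{Selection of one sheet}\label{selection}

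We first project $G$ on its $1$-skeleton. For each vertex $v$ of $G$, let $\lambda_v$ be the barycentric coordinate. Put $\kappa=1/(2n+4)$, and choose functions $\mu_v:G\lto\Rm$, affine on each simplex, with $|\mu_v-\lambda_v|<\kappa$. Their values $\mu_v(x)$ at the vertices $x$ are free parameters in an open set, and will be chosen in Lemma \ref{generic}.

Let $\mu_{(1)}\geq\mu_{(2)}\geq\mu_{(3)}$ be the three largest of the numbers $\mu_v(y)$, and set
$$\bar\mu=\max\{\mu_{(3)},\kappa\},\qquad\phi_0=\mu_{(1)}-\bar\mu.$$
Since $\max_v\lambda_v\geq2\kappa$, we have $\mu_{(1)}>\kappa$. So $\phi_0$ is non-negative, and it vanishes exactly where $\mu_{(1)}=\mu_{(2)}=\mu_{(3)}$. On $\{\phi_0>0\}$ we define
$$P(y)=\frac{\sum_v(\mu_v(y)-\bar\mu(y))_+\;v}{\sum_v(\mu_v(y)-\bar\mu(y))_+}.$$
At most two coefficients are non-zero, and they correspond to vertices with $\lambda_v(y)>0$. Hence $(y,P(y))\in G'$, and $(y,P(y))\in G_0'$ if $y\in G_0$. The denominator is at least $\phi_0$, so that almost everywhere
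\begin{equation}\label{dP}
\operatorname{rank}\d P\leq1,\qquad\|\d P\|\leq C/\phi_0.
\end{equation}

The path $\Phi(y,P(y),\cdot)$ joins $h(y)$ to $f(\pi(y))$ unless $\phi_0(y)=0$. Above each point of $W$, we will follow this path on all the sheets, except possibly the one on which $\phi_0$ is smallest. To make sure that the principal sheet is kept at both ends, we first add a penalty. Let $\psi=(1+3\max\phi_0)(|s|-2)$ on $G_0$, and $\psi=0$ elsewhere. This function is continuous by (a), and vanishes on each top-dimensional simplex not contained in $G_0$. We set $\phi=\phi_0+\psi$ and
$$\rho(w)=\text{the second smallest of }\phi(y_1(w)),\ldots,\phi(y_Q(w)),\qquad\Sigma=\{\rho=0\},$$
the values being counted with multiplicity. The function $\rho$ is continuous and piecewise linear on $W$.

\begin{lem}\label{generic}
For almost every choice of the parameters, $\Sigma$ is contained in a finite union of convex polytopes of codimension at least four in $W$, each of which projects injectively to $N$.
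\end{lem}

\begin{proof}
Let $\omega$ be an open simplex of $W$, of any dimension, and let $w\in\Sigma\cap\omega$. Two entries $y,y'$ of the $Q$-tuple above $w$ satisfy $\phi_0=0$. So there are two triples of distinct vertices such that
\begin{equation}\label{four}
\mu_{v_1}(y)=\mu_{v_2}(y)=\mu_{v_3}(y),\qquad\mu_{v_1'}(y')=\mu_{v_2'}(y')=\mu_{v_3'}(y').
\end{equation}
We fix these triples, and the open simplices above $\omega$ which contain $y$ and $y'$. There are finitely many possibilities, and for each of them (\ref{four}) is a system of affine equations in $w\in\omega$.

Suppose that $y\neq y'$. The two simplices are then different, so the first has a vertex $x$ which is not in the second, and the second has a vertex $x'$ which is not in the first. The differential of the four functions
$$(\mu_{v_2}-\mu_{v_1})(y),\quad(\mu_{v_3}-\mu_{v_1})(y),\quad(\mu_{v_2'}-\mu_{v_1'})(y'),\quad(\mu_{v_3'}-\mu_{v_1'})(y')$$
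with respect to the parameters $\mu_{v_2}(x),\mu_{v_3}(x),\mu_{v_2'}(x'),\mu_{v_3'}(x')$ is a diagonal matrix with positive entries. By parametric transversality, for almost all parameters the set of solutions is empty or has codimension four in $\omega$.

If $y=y'$, then $\omega$ has codimension at least two in $W$. The same argument, applied to the first two equations, gives two further codimensions.

Finally, if the vertical direction $\partial_s$ is tangent to $\omega$, then the derivative of $(\mu_{v_2}-\mu_{v_1})(y)$ in this direction is a non-zero linear function of the parameters. For almost all parameters it does not vanish, and $\partial_s$ is not tangent to the set of solutions.
\end{proof}

We fix such parameters. On $G\setminus\pi^{-1}(\Sigma)$ we write $\rho$ for $\rho\circ\pi$, and we define
$$\beta=\min\Big\{1,\Big(\frac{3\phi}{\rho}-1\Big)_+\Big\},\qquad
F(y,\tau)=\begin{cases}\Phi\big(y,P(y),\tau\beta(y)\big)&\text{if }\phi_0(y)>0,\\ h(y)&\text{if }\beta(y)=0\text{ or }y\in G_0,\end{cases}$$
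for $\tau\in[0,1]$. The two cases cover all points, and they agree when both apply.

\begin{lem}\label{estimate}
The map $F$ is locally Lipschitz. Almost everywhere, the differentials of $F$ and of $F(\cdot,1)$ have norm at most $C/\rho$, and the minors of all orders of $(\pi,F)$ and of $F(\cdot,1)$ are bounded by $C/\rho^2$.
\end{lem}

\begin{proof}
On a top-dimensional simplex of $G_0$ we have $F=h$. On any other one we have $\phi=\phi_0$, and the domain is covered by the open set $\{\phi<\rho/3\}$, where $F=h$, and the open set $\{\phi_0>0\}$. So $F$ is locally Lipschitz.

Since $\rho$ is bounded, it is enough to prove the estimates where $\phi=\phi_0\geq\rho/3$. There $\|\d P\|\leq C/\rho$ by (\ref{dP}). We also have $|\d\beta|\leq C/\rho$, because $\phi<\rho$ where $\beta<1$. So the differential of $(P,\tau\beta)$ has rank at most two and norm at most $C/\rho$. Since $\Phi$ is Lipschitz, we conclude by Lemma \ref{algebra} with $d=2$.
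\end{proof}

If $w\notin\Sigma$, at least $Q-1$ entries of the $Q$-tuple above $w$ satisfy $\phi\geq\rho$. At these entries $\beta=1$ and $F(\cdot,1)=f(w)$. Hence the sum
\begin{equation}\label{defH}
H(w)=\sum_{a=1}^QF(y_a(w),1)-(Q-1)f(w),
\end{equation}
computed in $\Rm^\nu$, is equal to one of the values $F(y_a(w),1)$. In particular it belongs to $M$.

\begin{prop}\label{homotopy}
The map $H:W\setminus\Sigma\lto M$ is locally Lipschitz. The set $\Sigma$ does not meet $\partial W$, and $H=f$ near $\{s=-3\}$, $H=g$ near $\{s=3\}$. If $\Sigma$ is not empty, there are a polyhedron $S\subset N$ of dimension at most $n-3$ and finitely many Lipschitz functions $s_i:N\lto\Rm$ such that $\Sigma\subset S\times(-3,3)$ and, almost everywhere and for all $j$,
\begin{equation}\label{dH}
\|\d H\|\leq\frac CD,\qquad\|\wedge_j\d H\|\leq\frac C{D^2},\qquad D(t,s):=\dist(t,S)+\min_i|s-s_i(t)|.
\end{equation}
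\end{prop}

\begin{proof}
The first claim follows from (\ref{defH}). Each top-dimensional simplex of $W$, with $\Sigma$ removed, is covered by the $Q$ sets on which $H=F(y_a(\cdot),1)$. The differentials of two Lipschitz maps agree almost everywhere on the set where the maps agree, so Lemma \ref{estimate} gives
\begin{equation}\label{dHrho}
\|\d H\|\leq C/\rho,\qquad\|\wedge_j\d H\|\leq C/\rho^2.
\end{equation}

Near $\partial W$, the choice of $\psi$ ensures that $\phi$ is more than three times larger on each non-principal copy than on the principal one. So $\rho>0$ there, $\beta=0$ on the principal copy, and $H$ is the value of $h$ on that copy.

By Lemma \ref{generic}, $\Sigma$ is contained in the union of the graphs of finitely many affine functions $s_i$, defined on polytopes of dimension at most $n-3$ in $N$. Let $S$ be the union of these polytopes, and extend the $s_i$ to Lipschitz functions on $N$. The function $D$ is Lipschitz and vanishes on $\Sigma$. Hence $D\leq C\dist(\cdot,\Sigma)\leq C\rho$ by (A3), and (\ref{dH}) follows from (\ref{dHrho}).
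\end{proof}

\subsection{Avoiding the singular set}

We now restrict $H$ to a hypersurface which follows the bottom of $W$, except near $S$, where it climbs over $\Sigma$. The climb has to be slower at the heights $s_i$.

\begin{prop}\label{flexible}
If $f$ and $g$ are homologous, then property (ii) of Theorem \ref{main} holds.
\end{prop}

\begin{proof}
If $\Sigma$ is empty, then $f$ is homotopic to $g$, and we take $u_\e=f$ and $S=\emptyset$. Otherwise, set
$$a(t,s)=\sum_i\frac{\e^\alpha}{(\e+|s-s_i(t)|)^{1+\alpha}},\qquad A(t,s)=\int_{-3}^sa(t,s')\,\d s'.$$
Each term of $a$ is the translate by $s_i(t)$ of a function which is bounded by $1/\e$ and has integral $2/\alpha$ on $\Rm$. Therefore $A\leq C$, and $A$ is $C/\e$-Lipschitz in $t$.

Let $\zeta:N\lto[0,1]$ be a $1/\e$-Lipschitz function equal to $1$ where $\dist(t,S)\leq\e$ and to $0$ where $\dist(t,S)\geq2\e$. We define $\theta:N\lto[-3,3]$ by
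$$A(t,\theta(t))=\zeta(t)A(t,3).$$
Since $\partial_sA=a$ is positive and continuous, $\theta$ is Lipschitz and $a(t,\theta)|\d\theta|\leq C/\e$ almost everywhere. Put $z(t)=\e+\min_i|\theta(t)-s_i(t)|$. Then $\e\leq z\leq C$ and $a(t,\theta)\geq\e^\alpha z^{-1-\alpha}$, so that
\begin{equation}\label{dtheta}
1+|\d\theta|\leq C(z/\e)^{1+\alpha}.
\end{equation}

Extend $H$ by $f$ for $s\leq-3$ and by $g$ for $s\geq3$. The bounds (\ref{dH}) remain valid for $|s|\leq4$. We set
$$u_\e(t)=H(t,\theta(t)+\delta),$$
where $\delta\in(0,\e)$ is small enough that $H(\cdot,-3+\delta)=f$. By Fubini's theorem, we can choose $\delta$ so that, for almost every $t$, the map $H$ is differentiable and satisfies (\ref{dH}) at $(t,\theta(t)+\delta)$.

The map $u_\e$ equals $g$ within distance $\e$ of $S$, and equals $f$ beyond distance $2\e$. Since $\Sigma$ lies above $S$, the map $u_\e$ is Lipschitz, and raising $\theta$ linearly to the constant $3$ gives a homotopy from $u_\e$ to $g$.

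It remains to estimate $u_\e$ where $\e\leq\dist(t,S)\leq2\e$. There we have $D(t,\theta+\delta)\geq z/2$. By Lemma \ref{algebra} with $d=1$, all the minors of $t\mapsto(t,\theta(t))$ are bounded by $1+|\d\theta|$. With (\ref{dH}) and (\ref{dtheta}), we obtain
$$\|\d u_\e\|\leq Cz^{\alpha}\e^{-1-\alpha}\leq C\e^{-1-\alpha},\qquad
\|\wedge_j\d u_\e\|\leq Cz^{\alpha-1}\e^{-1-\alpha}\leq C\e^{-2}.\qedhere$$
\end{proof}

\section{Uniform integrability and homology}\label{stability}

The covering $E_\chi$ need not be compact, so we begin with a variant of a classical fact.

\begin{lem}\label{cycles}
Let $E$ be a connected Riemannian covering of a closed manifold. Let $T_i$ be compactly supported integral $n$-cycles in $E$ whose mass measures are bounded and tight. If $T_i$ converges weakly to zero, then $T_i$ is null-homologous for large $i$.
\end{lem}

\begin{proof}
Lift to $E$ a triangulation of the base. By the deformation theorem, a compactly supported integral cycle $T$ is homologous to an integral simplicial cycle of mass at most $C\Mass(T)$. So there is $c>0$ such that $T$ is null-homologous whenever $\Mass(T)\leq3c$.

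It is enough to prove the conclusion along a subsequence of any given subsequence. Choose a ball $B_R$ outside of which each $T_i$ has mass at most $c$. By slicing, there are radii $R_i\in(R,R+1)$ such that the restriction $T_i'$ of $T_i$ to $B_{R_i}$ is an integral current with $\Mass(\partial T_i')\leq c$. By the compactness theorem, along a subsequence,
$$T_i'=T'+Y_i+\partial X_i,\qquad\Mass(X_i)+\Mass(Y_i)\to0,$$
where $T'$, $X_i$ and $Y_i$ are compactly supported integral currents. Since $T_i'-T_i$ converges weakly to $T'$, we have $\Mass(T')\leq c$. So the cycle $T_i-\partial X_i=(T_i-T_i')+T'+Y_i$ has mass at most $3c$ for large $i$.
\end{proof}

\begin{prop}\label{rigid}
Let $u_i,u_i':N\lto M$ be Lipschitz maps such that $u_i-u_i'\to0$ in $L^1$ and the functions $r(\d u_i)$, $r(\d u_i')$ are uniformly integrable. Then $u_i$ and $u_i'$ are homologous for large $i$.
\end{prop}

\begin{proof}
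We may again pass to subsequences. Let $\tilde u_i:\tilde N\lto\tilde M$ be a lift of $u_i$. By the Poincar\'e inequality on a small ball $B\subset\tilde N$, there are points $x_i\in\tilde M$ with $\int_B\dist(\tilde u_i,x_i)\leq C$. Since $M$ is compact, we can choose the lifts so that the sequence $x_i$ is bounded. For each $x\in\tilde M$, the functions $\dist(\tilde u_i,x)$ are then bounded in $W^{1,1}_{loc}(\tilde N)$. Applying Rellich's theorem for a countable dense set of points $x$, we may assume that $\tilde u_i$ converges almost everywhere to a map $\tilde u$.

The lift $\tilde u_i$ is equivariant for some homomorphism $\chi_i$. Since the deck transformations act freely and properly, the relation $\tilde u_i(\gamma t)=\chi_i(\gamma)\tilde u_i(t)$ shows that $\chi_i(\gamma)$ is eventually constant for each $\gamma$. As $\pi_1(N)$ is finitely generated, we have $\chi_i=\chi$ for large $i$. In the same way we obtain $\tilde u_i'\to\tilde u'$ and $\chi'$.

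The maps $\tilde u$ and $\tilde u'$ lift the same map $u$. So there is a deck transformation $\gamma$ of $\tilde M$ such that $\tilde u=\gamma\tilde u'$ on a set of positive measure. Let $\delta>0$ be smaller than the distance between any two distinct points of an orbit. The functions $\min\{\delta,\dist(\tilde u_i,\gamma\tilde u_i')\}$ have locally uniformly integrable gradients, so their limit belongs to $W^{1,1}_{loc}(\tilde N)$. This limit takes only the values $0$ and $\delta$. It is therefore constant, and equal to $0$. Replacing $\tilde u_i'$ by $\gamma\tilde u_i'$, we get $\tilde u=\tilde u'$ and $\chi=\chi'$.

We now have sections $\hat u_i,\hat u_i'$ of $E_\chi$ which converge almost everywhere to the same limit. Let $T_i=(\hat u_i)_\sharp[N]-(\hat u_i')_\sharp[N]$. The mass of $(\hat u_i)_\sharp[N]$ in a set $X$ is at most $C\int_{\{\hat u_i\in X\}}r(\d u_i)\,\d t$, and similarly for $\hat u_i'$. By uniform integrability, the mass measures of the $T_i$ are bounded and tight.

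Let $\omega$ be a compactly supported smooth $n$-form on $E_\chi$. The forms $\hat u_i^*\omega$ and $(\hat u_i')^*\omega$ are affine functions of the minors of $u_i$ and of $u_i'$. Their coefficients are bounded and converge almost everywhere to the same limits. By (A4), both families of minors converge weakly in $L^1$ to the minors of $u$. Hence $T_i(\omega)\to0$, and Lemma \ref{cycles} applies.
\end{proof}

\section{Conclusion}\label{conclusion}

\subsection{Proof of Theorem \ref{main} and of its corollaries}

The implication (i)$\Rightarrow$(ii) is Proposition \ref{flexible}. Assume (ii). The $2\e$-neighbourhood $S_\e$ of $S$ has volume at most $C\e^3$, so
\begin{equation}\label{cost}
\int_{S_\e}\Big(1+\|\d u_\e\|^q+\sum_{j}\|\wedge_j\d u_\e\|^p\Big)\d t\leq C\big(\e^{3-q(1+\alpha)}+\e^{3-2p}\big).
\end{equation}
For $q<3$, $p<3/2$ and $\alpha$ small, this tends to zero with $\e$. Each Lipschitz map is a uniform limit of smooth maps whose differentials are bounded and converge almost everywhere. A diagonal argument now gives (iii). Taking $u_i=f$ shows that (iii) implies (iv). Finally, (iv) implies (i) by Proposition \ref{rigid}. \qed

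\begin{proof}[Proof of Corollary \ref{infima}]
Let $f$ and $g$ be homologous, and apply (ii) with $f$ replaced by any Lipschitz map $f'$ homotopic to $f$. By (\ref{cost}), the action of $u_\e$ converges to that of $f'$. So $I_L(g)\leq I_L(f)$, and equality follows by symmetry.

If $f$ and $g$ are not homologous, we may assume that $f$ is smooth. We take
$$L(t,x,v)=|x-f(t)|+\sum_{j=1}^k\|\wedge_jv-\wedge_j\d f_t\|^{4/3},$$
where the differences are computed using the embedding in $\Rm^\nu$. Then $I_L(f)=0$. If we had $I_L(g)=0$, a minimizing sequence would give (iv), hence (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{components}]
The space $\mY$ is metrizable. If $\eta_{u_i}\to\eta$, then the functions $r(\d u_i)$ are uniformly integrable \cite[Appendix]{BB}. By Rellich's theorem, $u_i$ converges in $L^1$ to the map whose graph carries the marginal of $\eta$ on $N\times M$. Proposition \ref{rigid} then shows that each $\eta\in\hat\mG$ has a neighbourhood in which all the smooth maps are homologous. So the closures of the classes of homologous maps form a partition of $\hat\mG$ into open sets.

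By (iii), each of these sets is the closure of any one of the homotopy classes that it contains. A homotopy class is connected in the $C^1$ topology, so its closure in $\mY$ is connected. This proves the statements on the components.

If $L$ is normal and superlinear, then $\eta\mapsto\int L\,\d\eta$ is lower semi-continuous \cite[Proposition 2]{BB}. Its sublevels are compact because $N\times M$ is compact \cite[Appendix]{BB}. So it attains its infimum on each non-empty closed set.
\end{proof}

\subsection{Proof of Theorem \ref{realization}}

We repeat the constructions of Sections \ref{multi} and \ref{selection} with $W=N$, with $E=N\times M$, and with a constant map $f$. There are no collars, so $G_0=\emptyset$ and $\psi=0$. In Proposition \ref{cover}, we start from an $n$-dimensional complex $K$, a cycle $T$ and a Lipschitz map $K\lto N\times M$ which represent $\Theta$. The coefficients of each $U_\sigma$ add up to $1$, because $\Theta$ projects to $[N]$. We then add $Q-1$ global sections, all homotopic to $\hat f$. Hence the cycle $(\pi,h)_\sharp[G]$ represents $\Theta+(Q-1)[\Gamma_f]$, where $[G]$ is the sum of the $n$-simplices of $G$ oriented by $\pi$. Property (c) holds since $M$ is simply connected.

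Formula (\ref{defH}) now defines a locally Lipschitz map $u:N\setminus\Sigma\lto M$, and $\Sigma$ has codimension at least four by the proof of Lemma \ref{generic}. By (A3), the set $\{\rho<\e\}$ has volume at most $C\e^4$. With (\ref{dHrho}), this gives the stated integrability of $\d u$ and of its minors.

To identify $\Gamma_u$, consider the integral currents
$$X_\e=(\pi,F)_\sharp\big([0,1]\times[G]|_{\{\rho>\e\}}\big).$$
By Lemma \ref{estimate} and the integrability of $\rho^{-2}$, they converge in mass to a current $X$ as $\e\to0$. By the coarea formula, we can let $\e\to0$ along values for which $\{\rho=\e\}$ has $(n-1)$-volume at most $C\e^3$, and for which the bounds of Lemma \ref{estimate} hold almost everywhere above this level set. The part of $\partial X_\e$ which comes from the level set then has mass at most $C\e^3\e^{-2}$. In the limit,
$$\partial X=\Gamma_u+(Q-1)\Gamma_f-(\pi,h)_\sharp[G].$$
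So $\Gamma_u$ is a cycle, and it belongs to $\Theta$.

Let now $L$ be as in the statement. The map just constructed has finite action, so a minimizing sequence $u_i$ has uniformly integrable minors. By (A4), a subsequence converges in $L^1$ to a map $u_\infty\in\cart(N,M)$, and the minors and the graphs converge weakly. By Lemma \ref{cycles}, $\Gamma_{u_\infty}\in\Theta$. We finish as in \cite[Proposition 2 and Corollary 6]{BB}. We may assume that $\eta_{u_i}\to\eta$. The fibrewise averages of the minors with respect to $\eta$ are their weak limits $\wedge_j\d u_\infty$. Jensen's inequality and semi-continuity then give
$$\int_NL(t,u_\infty,\d u_\infty)\,\d t\leq\int L\,\d\eta\leq\liminf_i\int_NL(t,u_i,\d u_i)\,\d t,$$
so $u_\infty$ is a minimizer. \qed

\subsection{Two examples}\label{examples}

In both examples $N'$ is a closed connected oriented manifold, possibly a point. It serves only to adjust the dimension.

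Take $N=S^3\times N'$ and $M=S^2$, and let $g$ be the Hopf map applied to the first factor. Any two graphs in $S^3\times S^2$ are homologous, so $g$ is homologous to a constant. If $u$ is homotopic to $g$, its restriction to each slice $S^3$ has Hopf invariant one. Let $\omega$ be the normalized area form of $S^2$. On a slice, the coexact primitive $\xi$ of $u^*\omega$ satisfies $\|\xi\|_{L^3}\leq C\|u^*\omega\|_{L^{3/2}}$, and Whitehead's formula gives the classical estimate
$$1=\int_{S^3}\xi\wedge u^*\omega\leq C\|\wedge_2\d u\|_{L^{3/2}(S^3)}^2.$$
So the infima of $\int_N\|\wedge_2\d u\|^{3/2}$ and of $\int_N\|\d u\|^3$ are positive in the class of $g$, while they vanish in the class of the constants. Corollary \ref{infima} thus fails for $p=3/2$, and also for $q=3$. Note that the minors of the maps $u_\e$ of Theorem \ref{main} are nevertheless bounded in $L^{3/2}$.

Take now $N=S^4\times N'$, $M=\mathbb{CP}^2$, and
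$$\Theta=[N\times\{\text{point}\}]+[\{\text{point}\}\times N'\times\mathbb{CP}^2].$$
Let $\omega$ be the K\"ahler form of $M$ and let $\Omega$ be a volume form of $N'$. If $u\in\cart(N,M)$ and $\Gamma_u\in\Theta$, then the form $u^*\omega$ is weakly closed, and
$$\int_Nu^*\omega\wedge u^*\omega\wedge\Omega\neq0.$$
If $u^*\omega$ were in $L^2$, the Hodge decomposition would show that this integral depends only on the cohomology class of $u^*\omega$. But every class of degree two on $N$ comes from $N'$, so the integral would vanish. Hence no Cartesian map in $\Theta$ has $\wedge_2\d u\in L^2$ or $\d u\in L^4$.

\appendix
\section{Polyhedra and currents}

Manifolds are given smooth triangulations, which are bi-Lipschitz. We use the slicing, compactness and deformation theorems for integral currents, and the fact that integral currents compute integral homology, see \cite[4.2 and 4.4]{Fe}. We also use the following facts.

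\medskip
\noindent\textbf{(A1)} A continuous map from a compact polyhedron to $M$ which is Lipschitz on a subpolyhedron is a uniform limit of Lipschitz maps which coincide with it on that subpolyhedron. To see this, approximate in $\Rm^\nu$ and project to $M$. By lifting, the same holds for sections of $E_\chi$.

\medskip
\noindent\textbf{(A2)} Let $K_0\subset K$ be compact polyhedra, and let $V$ be a piecewise linear manifold without boundary with $\dim V\geq\dim K$. A continuous map $K\lto V$ which is piecewise linear with finite fibres on $K_0$ is homotopic, relative to $K_0$, to a piecewise linear map with finite fibres. A piecewise linear map between compact polyhedra becomes simplicial after subdivision. See \cite[Theorems 5.4 and 2.14]{RS}.

\medskip
\noindent\textbf{(A3)} If $\rho\geq0$ is piecewise linear on a compact polyhedron and its zero set $\Sigma$ is not empty, then $\dist(\cdot,\Sigma)\leq C\rho$. This is seen in barycentric coordinates, for a triangulation on whose simplices $\rho$ is affine.

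\medskip
\noindent\textbf{(A4)} Let $u_i\in\cart(N,M)$ be such that the functions $r(\d u_i)$ are uniformly integrable. Then a subsequence converges in $L^1$ to a map $u\in\cart(N,M)$. Along it, $\wedge_j\d u_i$ converges weakly in $L^1$ to $\wedge_j\d u$ for all $j$, and $\Gamma_{u_i}$ converges weakly to $\Gamma_u$. The graphs of Cartesian maps are integral cycles. See \cite[Vol.~I, Sections 3.2 and 3.3]{GMS} and \cite[Section 4.3]{BB}.

\end{document}
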